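# UNIFORMLY OPTIMAL EXPLORATION FOR ASYNCHRONOUS Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether one way of allocating samples can minimize the asymptotic variance of every Q-value at once. For sample means and model-based estimators this is impossible. For the last iterate of asynchronous Q-learning with step sizes of order $t^{-\rho}$, $1/2<\rho<1$, we show that reversibility decides the answer. If the chain of the optimal policy is reversible on each communicating class, an index rule drives all entries of the asymptotic covariance to their infima simultaneously, and we give these infima in closed form. The index of a state is its reversible weight times its temporal difference variance. For every other chain, there are reward variances under which simultaneous minimization is impossible, and minimizing the total variance of the state values is NP-hard in general. The index rule also optimizes all signal-to-noise ratios for action selection up to a sharp factor. In a controlled queue with effective horizon $H$, it lowers a variance from order $H$ to $O(\log H)$.

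## 1 INTRODUCTION

Data collection in reinforcement learning is usually treated as a budgeting problem. Samples spent on one state-action pair are unavailable to the others, so the best exploration policy depends on which estimates matter most. This view comes from Ranking and Selection (Glynn and Juneja 2004). Zhu et al. (2023) carry it over to model-based estimates of Q-values, where it leads to a convex program, and Hu et al. (2026) study data acquisition through large deviations.

Shi et al. (2025) take the same view of asynchronous Q-learning. They describe the asymptotic covariance of the last iterate by a Lyapunov equation and optimize the visit frequencies in it numerically. Their equation has an unusual feature. Visiting a pair more often speeds up its correction and its intake of noise in the same proportion, so the frequencies act only as relative time scales. It is therefore unclear whether different Q-values compete for samples at all.

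In this paper, we determine exactly when they do not. We prove that all variances can be minimized simultaneously, for every choice of reward variances, if and only if the chain of the optimal policy is reversible on each communicating class. This condition covers birth-death problems such as River Swim, random walks on undirected graphs, and acyclic episodic problems. The optimum is approached by a priority rule that requires no numerical optimization and no knowledge of the action gaps. We also bound the signal-to-noise ratios of Shi et al. (2025) under every allocation, and give conditions under which a stationary policy can implement the rule for state values.

To our knowledge, the minimum of this covariance over visit frequencies was not previously known. Devraj and Meyn (2017, 2020) reduce the asymptotic covariance by changing the algorithm. The finite-time bounds of Li et al. (2020) and Peng (2026) depend on the exploration policy through its smallest visit frequency and a mixing or hitting time. The closest design result we know is that of Foight et al. (2019) on time scales in consensus networks. They solve their Lyapunov equation for a special noise structure, which corresponds to a constant index here, and give bounds for other structures.

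Our analysis borrows three ideas. We read the Lyapunov equation as a scheduling problem for two random walks, in the spirit of Coppersmith et al. (1993) and Dumitriu et al. (2003), who study meeting and hitting times. The resulting inequalities have the form of the conservation laws behind priority rules for queues (Coffman and Mitrani 1980; Shanthikumar and Yao 1992). Finally, our index plays the role of a temperature, and systems with several temperatures on separated time scales are familiar in statistical physics (e.g., Contucci et al. 2020).

Section 2 sets up the model and proves two lemmas. Section 3 contains the main results. Section 4 works out two examples, and Section 5 discusses limitations.

## 2 ASYNCHRONOUS Q-LEARNING

Let $(\mathscr S,\mathscr A,R,P,\gamma)$ be a finite Markov decision process (MDP) with $|\mathscr A|\ge2$, reward variances $\sigma^2(s,a)$, and horizon $H=1/(1-\gamma)$. At step $t$, Q-learning changes only the visited entry:
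$$Q_t(s_t,a_t)=(1-\alpha_t)Q_{t-1}(s_t,a_t)+\alpha_t\Big(r_t+\gamma\max_{a}Q_{t-1}(s_{t+1},a)\Big),\qquad \alpha_t=\Big(\frac{k_0}{t+k_0}\Big)^{\rho}.$$

**Assumption 1** The optimal action $a^*(s)$ is unique in every state. Stationary policies with full support induce an irreducible and aperiodic chain.

This assumption is in force throughout. We write $i,j,k$ for state-action pairs and identify the state $s$ with the pair $(s,a^*(s))$. Let $\mathbf P^{\pi^*}$ and $\mathbf P_*$ be the transition matrices of the optimal policy on pairs and on states, and set
$$B=\gamma\mathbf P^{\pi^*},\qquad M=I-B,\qquad G=M^{-1}.$$
Reachability and communicating classes refer to $B$. The column of $B$ at a suboptimal pair is zero, so such a pair is a class by itself. The temporal difference variance of $i=(s,a)$ is
$$w_i=\sigma^2(s,a)+\gamma^2\big(\mathbf P_{s,a}V^{*2}-(\mathbf P_{s,a}V^*)^2\big),\qquad W=\operatorname{diag}(w).$$

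Let $\lambda$ be the stationary distribution of pairs under the exploration policy, and let $\Lambda=\operatorname{diag}(\lambda)$. For $1/2<\rho<1$, Theorem 1 of Shi et al. (2025) states that $(Q_t-Q^*)/\sqrt{\alpha_t}$ converges weakly to $N(0,\Sigma(\lambda))$, where $\Sigma=\Sigma(\lambda)$ solves
$$\Lambda M\Sigma+\Sigma M^\top\Lambda=\Lambda W. \tag{1}$$
Our results concern this equation. It is unchanged when $\lambda$ is rescaled, so we call any strictly positive vector $\lambda$ an *allocation*. A simulator that can be queried at any pair can use every allocation. Section 3.4 treats the restriction to one trajectory.

If no transition leaves a set of pairs, the corresponding block of $\Sigma$ solves (1) for the chain restricted to that set. This applies to the block $\Sigma_V$ of optimal pairs, which is the covariance of the state values. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ denotes the largest absolute entry.

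### 2.1 A comparison principle and a slow limit

This subsection uses only that $w\ge0$ and that $B\ge0$ has row sums at most $\gamma$. Since $-\Lambda M$ is stable, $\Sigma=\int_0^\infty e^{-t\Lambda M}\Lambda We^{-tM^\top\Lambda}dt$. Hence
$$c^\top\Sigma(\lambda)c=\sum_j w_j\lambda_j\int_0^\infty\big(c^\top e^{-t\Lambda M}\big)_j^2\,dt. \tag{2}$$
In the case $\rho=1$ of Shi et al. (2025), the integrands acquire a factor $e^{t/k_0}$. As $e^{-t\Lambda M}\ge0$, our lower bounds hold in that case too.

Put $\beta_{ik}=\lambda_i/(\lambda_i+\lambda_k)$. For symmetric $X$, define $(\mathcal BX)_{ik}=\beta_{ik}(BX)_{ik}+\beta_{ki}(BX)_{ki}$. Dividing entry $(i,k)$ of (1) by $\lambda_i+\lambda_k$ gives
$$\Sigma=W/2+\mathcal B\Sigma. \tag{3}$$
Thus $\Sigma_{ik}$ is the discounted cost of two tokens started at $i$ and $k$. At each step, they pay $w_j/2$ if both are at $j$. One of them then moves, chosen in proportion to $\lambda$ at its position.

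**Lemma 1** Let $X$ be symmetric, $E=W/2-MX$, and $\bar E_{ik}=\beta_{ik}E_{ik}+\beta_{ki}E_{ki}$. If $\bar E\ge0$, then $\Sigma(\lambda)\ge X$. If all entries of $\bar E$ are at most $\varepsilon$, where $\varepsilon\ge0$, then all entries of $\Sigma(\lambda)-X$ are at most $H\varepsilon$.

*Proof.* We have $\bar E=W/2+\mathcal BX-X$, so (3) gives $\Sigma-X=\bar E+\mathcal B(\Sigma-X)$. The operator $\mathcal B$ preserves nonnegativity and has norm at most $\gamma$. Therefore $\Sigma-X=\sum_{n\ge0}\mathcal B^n\bar E$, and both claims follow. □

Taking $X=0$ and using (3), we get $\Sigma(\lambda)\ge W/2$ and $\|\Sigma(\lambda)\|\le H\|w\|/2$ for every $\lambda$.

For a nonempty set $J$, let $M^{[J]}=(G_{JJ})^{-1}$. By the Schur complement formula, $I-M^{[J]}$ is the discounted transition matrix of the chain observed only on $J$. It is nonnegative, with row sums at most $\gamma$. Let $\Sigma^{[J]}(\mu)$ solve (1) with matrix $M^{[J]}$, variances $w_J$, and allocation $\mu$ on $J$.

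**Lemma 2** If $\lambda_j\to\mu_j\in(0,\infty)$ for $j\in J$ and $\lambda_j\to\infty$ for $j\notin J$, then $\Sigma(\lambda)_{JJ}\to\Sigma^{[J]}(\mu)$.

*Proof.* Multiplying (1) by $G\Lambda^{-1}$ on the left and by its transpose on the right gives the equivalent equation
$$\Sigma\Lambda^{-1}G^\top+G\Lambda^{-1}\Sigma=G\Lambda^{-1}WG^\top. \tag{4}$$
The matrices $\Sigma(\lambda)$ are bounded, and the limit of $\Lambda^{-1}$ is supported on $J$. The $JJ$ block of any limit point therefore solves (4) with data $(G_{JJ},w_J,\mu)$. The unique solution is $\Sigma^{[J]}(\mu)$. □

## 3 EXPLORATION POLICIES

We say that a sequence of allocations *minimizes* an entry of $\Sigma$ if that entry converges to its infimum over all allocations. Our question is whether one sequence can minimize every entry.

For comparison, the model-based estimator has covariance $G\Lambda^{-1}WG^\top$, with $\lambda$ normalized (Zhu et al. 2023, Theorem 1). Its $i$-th variance is minimized by $\lambda_j\propto G_{ij}\sqrt{w_j}$. No two rows of $G$ are proportional, so for $w>0$ any two Q-values call for different allocations.

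### 3.1 An index rule for reversible chains

**Assumption 2** There are weights $\nu_i>0$ such that $\nu_iB_{ik}=\nu_kB_{ki}$ whenever $i$ and $k$ lie in the same communicating class.

Define the *index* of pair $i$ by
$$\theta_i=\nu_iw_i .$$
Write $k\succ i$ if $k$ is reachable from $i$ and either lies in another class or has $\theta_k>\theta_i$. This is a strict partial order. An allocation is *$b$-ordered* if $\lambda_k\ge b\lambda_i$ whenever $k\succ i$. For example, one can assign the powers of $b>1$ along a linear extension of the order. The *index rule* uses $b$-ordered allocations with $b\to\infty$.

For a subset $U$ of a class, let $K^U$ be the inverse of the symmetric matrix $\operatorname{diag}(\nu_U)M_{UU}$, extended by zeros. Then $\nu_kK^U_{ik}\ge0$ is the expected discounted number of visits to $k$, starting from $i$, before leaving $U$. For a class $C$, put $C_\tau=\{i\in C:\theta_i>\tau\}$, and define
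$$\Sigma^\star=\frac12\sum_{\text{classes }C}\int_0^\infty K^{C_\tau}\,d\tau. \tag{5}$$
The integrands are step functions, so $\Sigma^\star$ requires at most one matrix inversion per pair.

**Theorem 1 (Index rule)** Under Assumption 2, every allocation satisfies $\Sigma(\lambda)\ge\Sigma^\star$. Every $b$-ordered allocation satisfies
$$\|\Sigma(\lambda)-\Sigma^\star\|\le\frac{\gamma H}{1+b}\|\Sigma^\star\|.$$
In particular, the index rule minimizes all entries of $\Sigma$ simultaneously.

*Proof.* We apply Lemma 1 to $X=\Sigma^\star$, which is symmetric by Assumption 2. Let $C$ be the class of $k$, and let $U\subseteq C$. Column $k$ of $K^U$ vanishes unless $k\in U$, in which case
$$(MK^U)_{ik}=\frac{\mathbf 1\{i=k\}}{\nu_k}-\mathbf 1\{i\notin U\}(BK^U)_{ik}.$$
Take $U=C_\tau$ and integrate over $0\le\tau<\theta_k$. Since $\theta_k/\nu_k=w_k$, we obtain
$$E_{ik}=\frac12\int_0^{\theta_k}\mathbf 1\{i\notin C_\tau\}(BK^{C_\tau})_{ik}\,d\tau.$$
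Hence $0\le E\le B\Sigma^\star$, and the lower bound follows.

If $E_{ik}>0$, then $k$ is reachable from $i$, and either $i\notin C$ or $\theta_i<\theta_k$. Thus $k\succ i$, and consequently $E_{ki}=0$. A $b$-ordered allocation then has $\beta_{ik}\le1/(1+b)$. All entries of $\bar E$ are therefore at most $\gamma\|\Sigma^\star\|/(1+b)$, and Lemma 1 finishes the proof. □

The theorem expresses a conservation law. Fix $i$ in a closed class $C$ and put $x_j=2\lambda_j\nu_j^{-1}\int_0^\infty(e^{-t\Lambda M})_{ij}^2\,dt$, so that $\Sigma_{ii}=\frac12\sum_{j\in C}\theta_jx_j$. The proof, applied on $C$ with $\theta=\mathbf 1_U$, gives
$$\sum_{j\in U}x_j\ge K^U_{ii}\quad(U\subseteq C),\qquad\sum_{j\in C}x_j=K^C_{ii}.$$
Exploration only redistributes a fixed total among the sources of noise. A set has its smallest share when it is updated much faster than the rest, and this is true for every target $i$.

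### 3.2 Necessity of reversibility

**Theorem 2 (Characterization)** Fix the transition kernel, the mean rewards, and $\gamma$. The following are equivalent:

(i) Assumption 2 holds;

(ii) for all reward variances, some sequence of allocations minimizes every entry of $\Sigma$;

(iii) for all reward variances, some sequence of allocations minimizes every diagonal entry of $\Sigma_V$.

*Proof.* Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds and that some class $C$ is not reversible. A large multiple of any $w>0$ is realized by suitable reward variances, and $\Sigma$ is linear in $w$. So (iii) holds for every $w>0$. We restrict the chain to the states reachable from $C$. Then $G_{ij}>0$ for all $i\in C$ and all $j$.

*Step 1: choice of variances.* We use Kolmogorov's cycle argument (see Kelly 1979). Suppose that $G_{oi}G_{ij}G_{jo}=G_{oj}G_{ji}G_{io}$ for all $o,i,j\in C$. For fixed $o$, the weights $\nu_i=G_{oi}/G_{io}$ would then symmetrize $G_{CC}$, and hence its inverse $M_{CC}$. So $C$ contains three distinct states $T=\{1,2,3\}$ with
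$$\zeta^3:=\frac{G_{12}G_{23}G_{31}}{G_{21}G_{32}G_{13}}<1.$$
Reading indices modulo 3, choose positive numbers with $w_{k+1}/w_k=\zeta G_{k+1,k}/G_{k,k+1}$. Then
$$G_{k,k+1}w_{k+1}<G_{k+1,k}w_k,\qquad k\in T. \tag{6}$$
Set $w_j=m$ outside $T$. By linearity, $\Sigma=\Sigma'+m\Sigma''$, where $\Sigma'$ and $\Sigma''$ correspond to the variance vectors $w\mathbf 1_T$ and $\mathbf 1_{T^c}$.

For $i\in T$, let $v_i$ be the infimum of $\Sigma^{[J]}_{ii}(\mu)$ over all $J\subseteq T$ containing $i$ and all $\mu$. This number does not depend on $m$, and Lemma 2 gives $\inf_\lambda\Sigma_{ii}(\lambda)\le v_i$. By (iii), for each integer $m\ge1$ there is an allocation $\lambda^{(m)}$ such that
$$\Sigma'_{ii}(\lambda^{(m)})+m\Sigma''_{ii}(\lambda^{(m)})\le v_i+1/m,\qquad i\in T. \tag{7}$$
Normalize by $\min_j\lambda_j^{(m)}=1$. Along a subsequence, the coordinates converge to finite limits $\mu_j$ on a nonempty set $J$ and diverge elsewhere.

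*Step 2: $J\subseteq T$.* By (7), $\Sigma''_{11}\to0$. The matrices $\Sigma''$ are bounded and positive semidefinite, so their whole first row tends to zero. Entry $(1,1)$ of (4) gives
$$\sum_{j\notin T}\frac{G_{1j}^2}{\lambda^{(m)}_j}=2\sum_j\frac{\Sigma''_{1j}G_{1j}}{\lambda_j^{(m)}}\longrightarrow0.$$
Thus $J\subseteq T$. Applying Lemma 2 to $\Sigma'$ in (7), and using the definition of $v_i$, we obtain
$$\Sigma^{[J]}_{ii}(\mu)=v_i,\qquad i\in J. \tag{8}$$
For every nonempty $J'\subseteq T$, the matrix $M^{[J']}$ is irreducible because its inverse is strictly positive.

*Step 3: $|J|=1$ is impossible.* If $J=\{k\}$, then (8) says that $v_k=G_{kk}w_k/2$. Let $l=k+1$ and $M'=M^{[\{k,l\}]}$. Let $X$ be a limit point of $\Sigma^{[\{k,l\}]}(\mu')$ as $\mu'_k/\mu'_l\to\infty$. Equation (1) gives
$$(M'X)_{kl}=0,\qquad(M'X)_{ll}=w_l/2,\qquad(M'X)_{kk}=w_k/2.$$
The first two identities give $X_{kl}=G_{kl}w_l/2$. By symmetry and (6), $X_{lk}<G_{lk}w_k/2$. The third identity can be written as
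$$M'_{kk}(X_{kk}-G_{kk}w_k/2)=-M'_{kl}(X_{lk}-G_{lk}w_k/2).$$
Since $M'_{kk}>0>M'_{kl}$, it follows that $X_{kk}<v_k$, a contradiction.

*Step 4: $|J|\ge2$ is impossible.* Put $\Gamma=\operatorname{diag}(\mu)M^{[J]}$, $X=\Sigma^{[J]}(\mu)$, and $N=\Gamma X-\operatorname{diag}(\mu)W_{JJ}/2$. By (1), $N$ is skew-symmetric. It measures the failure of detailed balance (cf. Kwon et al. 2005).

Perturb $\mu$ to $(I+\varepsilon\Delta)\mu$ with $\Delta$ diagonal. The derivative $\dot X$ at $\varepsilon=0$ satisfies
$$\Gamma\dot X+\dot X\Gamma^\top=-(\Delta N+N^\top\Delta).$$
By (8), $\mu$ minimizes every diagonal entry of $\Sigma^{[J]}$, so $\dot X$ has zero diagonal. For a diagonal matrix $Z$, let $Y$ be the symmetric solution of $\Gamma^\top Y+Y\Gamma=Z$. Then
$$0=\operatorname{tr}(Z\dot X)=-2\sum_{j,k}\Delta_{jj}N_{jk}Y_{jk}.$$
Hence $\sum_kN_{jk}Y_{jk}=0$ for every $j$ and every diagonal $Z$. For $Z=I$, the matrix $Y=\int_0^\infty e^{-t\Gamma^\top}e^{-t\Gamma}dt$ is strictly positive by irreducibility. If $|J|=2$, this already forces $N=0$.

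If $|J|=3$, the conditions read $N_{12}Y_{12}=N_{23}Y_{23}=N_{31}Y_{31}$. Suppose that $N\ne0$. The choice $Z=I$ shows that $N_{12},N_{23},N_{31}$ are all nonzero. The off-diagonal part of $Y$ therefore lies on one fixed line as $Z$ varies. The map $Z\mapsto Y$ is linear and injective on a three-dimensional space, so its image contains a nonzero diagonal matrix $Y=\operatorname{diag}(y)$ with $y_1=0$. This matrix satisfies $y_j\Gamma_{jk}+y_k\Gamma_{kj}=0$ for $j\ne k$. Thus $y_k=0$ and $\Gamma_{jk}\ne0$ imply $y_j=0$, and irreducibility gives $y=0$. This contradiction shows that $N=0$ here too.

Finally, $N=0$ means that $G_{JJ}W_{JJ}=2X$ is symmetric, which contradicts (6). □

### 3.3 Signal-to-noise ratios for action selection

Shi et al. (2025) approximate the probability of correct selection through the ratios
$$h(s,a)=\frac{(Q^*(s,a^*(s))-Q^*(s,a))^2}{\tilde\sigma^2(s,a)},\qquad\tilde\sigma^2(s,a)=(e_i-e_{i'})^\top\Sigma(\lambda)(e_i-e_{i'}),$$
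where $i=(s,a^*(s))$ and $i'=(s,a)\ne i$. Theorem 1 does not bound $\tilde\sigma^2$ from below, because correlated errors can cancel. We show that the cancellation is limited by
$$F(s,a)=G_{i'i}/G_{ii}\in[0,\gamma].$$
This is the expected discount factor at the first return to $s$, when the agent takes action $a$ and acts optimally afterwards.

**Theorem 3 (Action gaps)** Under Assumption 2, every allocation satisfies
$$\tilde\sigma^2(s,a)\ge w_{i'}/2+(1-F(s,a))^2\,\Sigma^\star_{ii}, \tag{9}$$
while the index rule gives $\tilde\sigma^2(s,a)\to w_{i'}/2+\Sigma^\star_{ii}$. The index rule is thus within a factor $(1-F(s,a))^{-2}$ of optimal for all suboptimal pairs simultaneously. It is exactly optimal for those with $F(s,a)=0$.

*Proof.* The limit follows from Theorem 1, since $\Sigma^\star_{i'i'}=w_{i'}/2$ and $\Sigma^\star_{ii'}=0$.

For (9), write $F=F(s,a)$, and consider the row vector $p(t)=(e_i-e_{i'})^\top e^{-t\Lambda M}$. Since $p_{i'}(t)=-e^{-\lambda_{i'}t}$, coordinate $i'$ contributes $w_{i'}/2$ to (2). Let $C$ be the class of $i$. It suffices to prove that
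$$2\sum_{j\in U}\frac{\lambda_j}{\nu_j}\int_0^\infty p_j(t)^2dt\ge(1-F)^2K^U_{ii}\qquad\text{whenever }i\in U\subseteq C. \tag{10}$$
Indeed, taking $U=C_\tau$ and integrating over $0\le\tau<\theta_i$ then shows that $C$ contributes at least $(1-F)^2\Sigma^\star_{ii}$ to (2).

Let $p^\pm$ be the positive and negative parts of $p$, and let $z^\pm(t)=\int_t^\infty p^\pm(u)\Lambda\,du$. Positivity of the semigroup gives $p^\pm(t+u)\le p^\pm(t)e^{-u\Lambda M}$. The Lipschitz functions $p^\pm$ therefore satisfy Kato's inequality $\dot p^\pm\le-p^\pm\Lambda M$ almost everywhere. Integrating it yields
$$z^\pm(t)M\le p^\pm(t). \tag{11}$$
Also, $(z^+(0)-z^-(0))M=p(0)$. With $\kappa=e_{i'}^\top-z^-(0)M$, we thus have
$$z^+(0)M=e_i^\top-\kappa,\qquad\kappa\ge0,\qquad\kappa G\le e_{i'}^\top G. \tag{12}$$

Let $L=\operatorname{diag}(\nu_C)M_{CC}$. It is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite. For $j\in C$, put $g_j=z_j^+/\nu_j$. Because $p^+(t)\le e_i^\top e^{-t\Lambda M}$, the vector $z^+$ is supported on pairs reachable from $i$. Any such pair with a transition into $C$ belongs to $C$. Consequently, (11) gives
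$$(Lg)_j=(z^+M)_j\le p_j^+,\qquad\dot g_j=-\lambda_jp_j^+/\nu_j,\qquad j\in C.$$

Define the potential
$$\Psi(g)=\max\{2f^\top Lg-f^\top Lf:\ f\ge0,\ f=0\text{ outside }U\}.$$
The maximizer $f$ is the projection of $g$ onto a closed convex cone in the inner product given by $L$. Hence $\Psi$ is continuously differentiable with gradient $2Lf$. If $f_j>0$, optimality gives $(Lf)_j=(Lg)_j$. If $f_j=0$, then $(Lf)_j\le0$, because the off-diagonal entries of $L$ are nonpositive. In both cases $(Lf)_j\le\mathbf 1\{j\in U\}p_j^+$, so
$$-\frac{d}{dt}\Psi(g(t))=2\sum_{j\in C}(Lf)_j\frac{\lambda_jp_j^+}{\nu_j}\le2\sum_{j\in U}\frac{\lambda_j}{\nu_j}p_j^2.$$
Since $g(t)\to0$ and $\Psi(0)=0$, the left side of (10) is at least $\Psi(g(0))$.

Killing the chain outside $U$ can only lower a discounted hitting probability, so $K^U_{ji}/K^U_{ii}\le G_{ji}/G_{ii}$. By (12), $\sum_j\kappa_jK^U_{ji}\le FK^U_{ii}$. The feasible vector $f=(1-F)K^Ue_i$ therefore satisfies
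$$f^\top Lg(0)\ge(1-F)^2K^U_{ii}=f^\top Lf.$$
Thus $\Psi(g(0))\ge(1-F)^2K^U_{ii}$, which proves (10). □

The bound (9) is sharp. Suppose that action $a$ keeps the agent at $s$, so that $F=\gamma$. As $\lambda_{i'}\to\infty$, equation (3) gives $\Sigma_{ii'}\to\gamma\Sigma_{ii}$ and $\Sigma_{i'i'}\to w_{i'}/2+\gamma^2\Sigma_{ii}$. Applying the index rule to the optimal pairs then approaches equality in (9).

### 3.4 Exploration along a single trajectory

The lower bounds above hold for every stationary exploration policy. Attaining them is a separate matter, because visit frequencies along a trajectory obey flow balance. For state values, this restriction often costs nothing.

**Proposition 1** Suppose that the policy choosing uniformly among suboptimal actions has an irreducible state chain. For every positive vector $\mu$ on $\mathscr S$, some stationary policy with full support visits the optimal pairs in proportion to $\mu$. Such policies therefore attain the same matrices $\Sigma_V$ as arbitrary allocations.

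*Proof.* Let $\mathbf P_0$ be the irreducible transition matrix. The row vector $\mu(\mathbf P_*-I)$ sums to zero, so $y(I-\mathbf P_0)=\mu(\mathbf P_*-I)$ has a solution. Adding a large multiple of the stationary distribution of $\mathbf P_0$ makes $y>0$. At state $s$, choose $a^*(s)$ with probability $\mu_s/(\mu_s+y_s)$, and otherwise choose a uniform suboptimal action. Since $\mu+y=\mu\mathbf P_*+y\mathbf P_0$, the vector $\mu+y$ is invariant for this policy. □

The hypothesis holds whenever all deterministic policies have irreducible chains. For birth-death chains with a monotone index, extreme allocations are also unnecessary for improvement: every tilt toward the index order weakly benefits every state.

**Proposition 2** Suppose that $\mathbf P_*$ is tridiagonal and that $\mathbf P_*(s,s+1)w_{s+1}\ge\mathbf P_*(s+1,s)w_s$ for all adjacent states. If $d_s=\lambda'_s/\lambda_s$ is nondecreasing in $s$, then $\Sigma_V(\lambda')\le\Sigma_V(\lambda)$.

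*Proof.* Restrict all matrices to optimal pairs. Put $\Gamma=\Lambda M$ and $N=\Gamma\Sigma(\lambda)-\Lambda W/2$. By (1), $N$ is skew-symmetric and
$$\Gamma N+N\Gamma^\top=(\Gamma\Lambda W-\Lambda W\Gamma^\top)/2.$$
For $j>k$, entry $(j,k)$ of the right side is $\lambda_j\lambda_k(B_{kj}w_j-B_{jk}w_k)/2\ge0$. Hence
$$N_{jk}\ge\beta_{jk}\sum_lB_{jl}N_{lk}+\beta_{kj}\sum_lB_{kl}N_{jl}.$$
Since $B$ is tridiagonal, only entries of $N$ on or below the diagonal appear on the right. The diagonal is zero, so a negative minimum $m$ of these entries would satisfy $m\ge\gamma m$, which is impossible. Thus $N_{jk}\ge0$ for $j>k$.

Now apply Lemma 1 at $\lambda'$ with $X=\Sigma(\lambda)$. Here $E=-\Lambda^{-1}N$, so $\bar E_{jk}=-(d_j-d_k)N_{jk}/(\lambda'_j+\lambda'_k)\le0$. □

### 3.5 Non-reversible chains

Without reversibility, the conflict between variances is bounded in terms of the horizon, but resolving it exactly is hard.

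**Proposition 3** (a) In any MDP, suppose that $\lambda_k\ge b\lambda_i$ whenever $w_k>w_i$. Then $\limsup_{b\to\infty}\Sigma_{ii}(\lambda)\le H\inf_{\lambda'}\Sigma_{ii}(\lambda')$ for every $i$.

(b) For every fixed rational $\gamma\in(0,1)$, it is NP-hard to decide whether some stationary policy with full support makes $\operatorname{tr}\Sigma_V$ smaller than a given rational number. This holds even with two actions and $w\equiv1$.

*Proof.* (a) Apply Lemma 1 with $X_{ik}=H\min(w_i,w_k)/2$. If $w_i\ge w_k$, then $(MX)_{ik}\ge w_k/2$, so $E_{ik}\le0$. Otherwise $\beta_{ik}\le1/(1+b)$. Therefore $\limsup\Sigma_{ii}\le Hw_i/2$, whereas every allocation has $\Sigma_{ii}\ge w_i/2$.

(b) Finding the size $\phi$ of a minimum feedback arc set is NP-hard (Karp 1972). By subdividing arcs, we may assume that the digraph has no loops or two-cycles. Take its $n$ vertices and an additional state $0$ as states, and let $\varepsilon=\gamma/(8n^4)$.

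The first action follows each outgoing arc with probability $\varepsilon/\gamma$ and otherwise leads to $0$. From $0$, it returns to $0$. The second action leads to a uniform state. The mean rewards of the two actions are $0$ and $-1$, and all reward variances are $1$. The first action is optimal, $V^*=0$, and $w\equiv1$. By Proposition 1, we may optimize over all allocations.

We always have $\Sigma_{00}=H/2$. Let $J$ be the vertex set. Then $I-M^{[J]}$ is $\varepsilon$ times the adjacency matrix. Dropping the term $j=0$ in (2) gives $\Sigma_{uu}\ge\Sigma^{[J]}_{uu}(\lambda_J)$ for $u\in J$, and Lemma 2 gives equality in the limit $\lambda_0\to\infty$. For the chain on $J$, the operator $\mathcal B$ has norm at most $n\varepsilon\le1/2$. Expanding (3) yields
$$\operatorname{tr}\Sigma^{[J]}=\frac n2+\frac{\varepsilon^2}{2}\sum_{u\to v}\beta_{uv}+\eta,\qquad0\le\eta\le n^4\varepsilon^3\le\frac{\varepsilon^2}{8}.$$

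Give the vertices independent exponential clocks with rates $\lambda_u$. The arcs $u\to v$ for which $u$ rings before $v$ meet every cycle, and their expected number is $\sum_{u\to v}\beta_{uv}$. This sum is thus at least $\phi$. It approaches $\phi$ when the rates increase geometrically, with growing ratio, along a topological order of the digraph with a minimum feedback arc set removed. Hence $\inf\operatorname{tr}\Sigma_V-(H+n)/2$ lies between $\varepsilon^2\phi/2$ and $\varepsilon^2(\phi+1/4)/2$. For an integer $m$, comparing it with $\varepsilon^2(m+1/2)/2$ decides whether $\phi\le m$. □

## 4 ANALYTICAL EXAMPLES

### 4.1 River Swim Problem

In River Swim, as used by Shi et al. (2025), the upstream action moves right with probability $p_r$ and left with probability $\delta$. The downstream action always moves left. The matrix $\mathbf P_*$ is tridiagonal whatever the optimal policy is, so Assumption 2 holds. Theorems 1 and 3 therefore give explicit limits on every stationary exploration policy.

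Suppose that swimming upstream is optimal everywhere. The index is then $\theta_s=(p_r/\delta)^sw_s$. It is increasing if, for example, $p_r>\delta$ and the rewards have a sufficiently large common variance. Let $u_s$ be the probability of exploring upstream at $s$. Flow balance between neighboring states gives
$$\frac{\lambda_{s+1}}{\lambda_s}=\frac{p_r}{\delta+(1-u_{s+1})/u_{s+1}}.$$
When the index is increasing, Proposition 2 shows that raising any $u_s$ weakly lowers the asymptotic variance of every state value. This includes the downstream states whose visits become rarer.

### 4.2 Controlled Queue Problem

Consider a queue on $\{0,\dots,n\}$. Under the first action, it grows by one with probability $p>0$ and shrinks by one with probability $q>p$, where $p+q\le1$. Otherwise, or if the move is blocked, it stays put. The second action has a smaller positive service probability. Let the mean rewards be $0$ and $-1$, with unit variances. The first action is optimal, $w\equiv1$, and Proposition 1 applies. With $\varrho=p/q$, the index is $\theta_s=\nu_s=\varrho^s$.

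First sample all optimal pairs equally. By reversibility, the return probability $(e^{-t\gamma(I-\mathbf P_*)})_{00}$ is at least the stationary probability of $0$, which is at least $1-\varrho$. The term $j=0$ of (2) then gives
$$\Sigma_{00}\ge(1-\varrho)^2H/2.$$

Now consider the index rule. For $m<n$, the undiscounted expected number of visits to $0$, starting there, before hitting $m+1$ is $\sum_{l=0}^m1/(p\varrho^l)$. Hence $K^{\{0,\dots,m\}}_{00}\le\varrho^{-m}/(p(1-\varrho))$. We also have $K^U_{00}\le H$ for all $U$. Let $\ell=\lceil\log H/\log(1/\varrho)\rceil$, and assume that $n\ge\ell$. In (5), each interval $[\varrho^{m+1},\varrho^m)$ with $m<\ell$ contributes at most $1/(2p)$, and $[0,\varrho^\ell)$ contributes at most $1/2$. Therefore
$$\Sigma^\star_{00}\le\frac12+\frac1{2p}\left\lceil\frac{\log H}{\log(1/\varrho)}\right\rceil.$$
With the same step sizes, the choice of stationary policy lowers this variance from order $H$ to $O(\log H)$.

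## 5 CONCLUSION

In asynchronous Q-learning with $1/2<\rho<1$, the Q-values need not compete for samples. All asymptotic variances can be minimized together, for every choice of reward variances, exactly when the optimal chain is reversible on its communicating classes. An index rule then approaches the closed-form optimum (5).

These results compare allocations under a fixed step-size schedule after letting $t\to\infty$. A strongly ordered allocation updates some pairs rarely and so has a long transient, which supports the imbalance penalty that Shi et al. (2025) use for finite budgets. We do not solve their penalized problem, and for action gaps with $F(s,a)>0$ we determine the optimum only up to the factor in Theorem 3. Finding the best separation $b$ for a finite budget remains open.

## REFERENCES

Coffman, E. G., and I. Mitrani. 1980. "A Characterization of Waiting Time Performance Realizable by Single-Server Queues". *Operations Research* 28(3):810–821.

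Contucci, P., F. Corberi, J. Kurchan, and E. Mingione. 2020. "Stationarization and Multithermalization in Spin Glasses". *arXiv preprint arXiv:2012.03922*.

Coppersmith, D., P. Tetali, and P. Winkler. 1993. "Collisions among Random Walks on a Graph". *SIAM Journal on Discrete Mathematics* 6(3):363–374.

Devraj, A. M., and S. P. Meyn. 2017. "Fastest Convergence for Q-learning". *arXiv preprint arXiv:1707.03770*.

Devraj, A. M., and S. P. Meyn. 2020. "Q-learning with Uniformly Bounded Variance: Large Discounting is Not a Barrier to Fast Learning". *arXiv preprint arXiv:2002.10301*.

Dumitriu, I., P. Tetali, and P. Winkler. 2003. "On Playing Golf with Two Balls". *SIAM Journal on Discrete Mathematics* 16(4):604–615.

Foight, D. R., M. Hudoba de Badyn, and M. Mesbahi. 2019. "Time Scale Design for Network Resilience". *arXiv preprint arXiv:1909.07864*.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*. IEEE.

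Hu, M., J.-Q. Hu, and E. Zhou. 2026. "Optimal Data Acquisition for Reinforcement Learning: A Large Deviations Perspective". *arXiv preprint arXiv:2605.28675*.

Karp, R. M. 1972. "Reducibility among Combinatorial Problems". In *Complexity of Computer Computations*, 85–103. Plenum Press.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley.

Kwon, C., P. Ao, and D. J. Thouless. 2005. "Structure of Stochastic Dynamics near Fixed Points". *Proceedings of the National Academy of Sciences* 102(37):13029–13033.

Li, G., Y. Wei, Y. Chi, Y. Gu, and Y. Chen. 2020. "Sample Complexity of Asynchronous Q-Learning: Sharper Analysis and Variance Reduction". *arXiv preprint arXiv:2006.03041*.

Peng, Y. 2026. "Hitting-Time Bounds for Asynchronous Q-Learning". *arXiv preprint arXiv:2610.13901*.

Shanthikumar, J. G., and D. D. Yao. 1992. "Multiclass Queueing Systems: Polymatroidal Structure and Optimal Scheduling Control". *Operations Research* 40(S2):S293–S299.

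Shi, X., J. Dong, and Y. Peng. 2025. "Sample Efficient Exploration Policy for Asynchronous Q-Learning". In *Proceedings of the 2025 Winter Simulation Conference*.

Zhu, Y., J. Dong, and H. Lam. 2023. "Uncertainty Quantification and Exploration for Reinforcement Learning". *Operations Research* https://doi.org/10.1287/opre.2023.2436.
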